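# Feature Unlearning over Graphs: A Counterexample and a Short Proof of the Corrected Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Certified unlearning by a Newton step rests on a bound for the gradient that remains after the update. For the removal of $k$ features from every node of a graph, the main theorem of Kose, Mateos and Shen (arXiv:2505.14945, Theorem 2) bounds this residual by a quantity $B$ that stays bounded as the training set size $m$ grows. We set out to simplify its proof, but **the theorem is false as stated, so no proof at full strength exists**. For logistic regression with two Gaussian features, all of its assumptions can hold while the residual is at least a constant times $m/(\log m)^{22}$. We then prove a corrected theorem from three elementary inequalities: the residual is at most $\min\{m,\Gamma\}B$, where $\Gamma$ is explicit and computable before training. Thus the original bound holds, with its original constants, for the averaged risk. For the summed risk, it holds whenever $\Gamma\le1$, and in general the factor $m$ cannot be replaced by a smaller power of $m$.

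## 1 Introduction

A trained model may have to forget part of its data, either for privacy or because some features act as proxies for a sensitive attribute. Retraining after each request is expensive. For strongly convex objectives, Guo et al. [2] replace it by one Newton step and mask the remaining error with noise, whose scale is set by a bound on the gradient residual. Chien et al. [3] carried this approach over to graph models.

Kose, Mateos and Shen [1] use it to mitigate bias, by deleting selected features from all nodes. Such a request alters every training sample. Their main theorem nevertheless asserts a residual bound $B=O(1)$ as $m\to\infty$.

We fall short of reproving that statement, because it does not hold. Instead, we disprove it and give a short proof of a corrected version. Our contributions are the following (limitations are listed in Section 5).

**C1)** We give two counterexamples to [1, Theorem 2], valid for every regularization parameter. One is a star graph with labels fixed in advance. The other is tabular, with labels determined by the features (Theorem 1).

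**C2)** Without additional assumptions, we bound the residual by $\min\{m,\Gamma\}B$ (Theorem 2). The argument is deterministic once the features are normalized, and its worst-case exponent of $m$ is optimal.

**C3)** We recover the inequality of [1] exactly as printed under explicit conditions (Corollary 1). For the logistic loss, these cover the training set sizes and the regularization used in the experiments of [1].

## 2 Preliminaries and Problem Statement

A dataset $\mathcal D$ consists of a graph on $N$ nodes with adjacency matrix $\mathbf A\in\mathbb R_+^{N\times N}$, a feature matrix $\mathbf X\in\mathbb R^{N\times F}$ with rows $\mathbf x_j^\top$, and labels $y_i\in\{0,1\}$ on $m$ training nodes. The graph and the training set are fixed. Sums over $i$ run over training nodes, while $j$ ranges over all nodes. Vector norms are Euclidean.

**Certified Unlearning.** Let $\tilde{\mathcal D}$ be obtained by setting $k$ columns of $\mathbf X$ to zero. An unlearning mechanism returns weights $\tilde{\mathbf w}$ intended to minimize the new risk $L(\cdot\,;\tilde{\mathcal D})$. In the framework of [2], the noise used for certification is proportional to an upper bound on the *residual*
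$$R:=\|\nabla L(\tilde{\mathbf w};\tilde{\mathcal D})\|.$$
Like [1, Theorem 2], our results concern $R$ itself.

**Problem Statement.** We study the following question.

> *When $k$ features are unlearned from all nodes by one Newton step, how large can $R$ be, and when does the bound of [1] hold?*

## 3 Related Work

**Certified Graph Unlearning.** The Newton mechanism, and its analysis through a Taylor remainder and strong convexity, come from [2]. We borrow three further ideas from [3]. Row-stochastic propagation preserves the unit ball, its column sums are controlled by degrees, and the change in the gradient can be bounded through a Lipschitz constant of $\ell'$ and the norm of the weights. That Lipschitz constant is not among the assumptions of [1]. We obtain it from the classical Landau–Hadamard inequality [5, 6], whose proof we include.

**Feature Unlearning.** Warnecke et al. [4] revoke features by zeroing them, with guarantees that depend on the number of affected samples. The closest work is [1], whose model and target inequality we adopt. We know of no other proof of its main theorem and of no earlier correction.

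**Limits of One Newton Step.** Zou et al. [7] argue that one step is insufficient for sample removal in high dimensions. Rubinstein and Hopkins [8] give nearly matching upper and lower bounds on its error for sample removal in Gaussian logistic regression. Our counterexamples concern feature removal in dimension two and use neither result.

## 4 The Residual of Node Feature Unlearning

**Learning Environment.** We use the setting of [1], writing $K$ for the number of hops. Let $\mathbf P=\bar{\mathbf D}^{-1}(\mathbf A+\mathbf I)$, where the diagonal matrix $\bar{\mathbf D}$ holds the row sums $\bar d_j$ of $\mathbf A+\mathbf I$. The simple graph convolution (SGC) [9] forms $\mathbf Z=\mathbf P^K\mathbf X$, with rows $\mathbf z_i^\top$. For a convex loss $\ell_i(t):=\ell(t,y_i)$ and $\lambda>0$, let $\mathbf w^\star$ minimize
$$L(\mathbf w;\mathcal D)=\sum_i\Big(\ell_i(\mathbf z_i^\top\mathbf w)+\frac\lambda2\|\mathbf w\|^2\Big).$$
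The update is $\tilde{\mathbf w}=\mathbf w^\star+[\nabla^2L(\mathbf w^\star;\tilde{\mathcal D})]^{-1}\Delta$, where
$$\Delta=\nabla L(\mathbf w^\star;\mathcal D)-\nabla L(\mathbf w^\star;\tilde{\mathcal D})=-\nabla L(\mathbf w^\star;\tilde{\mathcal D}).$$

Split $\mathbf z_i=(\mathbf a_i,\mathbf b_i)$ and $\mathbf w^\star=(\mathbf u,\mathbf v)$ into retained and removed coordinates. The new risk separates over these two blocks. On the removed block it is just the quadratic regularizer, which one Newton step minimizes exactly. Hence $\tilde{\mathbf w}=(\mathbf u+\mathbf d,\mathbf 0)$, where, with $t_i:=\mathbf a_i^\top\mathbf u$,
$$\Big(\lambda m\mathbf I+\sum_i\ell_i''(t_i)\mathbf a_i\mathbf a_i^\top\Big)\mathbf d=\sum_i\big[\ell_i'(t_i+\mathbf b_i^\top\mathbf v)-\ell_i'(t_i)\big]\mathbf a_i=-\lambda m\mathbf u-\sum_i\ell_i'(t_i)\mathbf a_i.\tag{1}$$

The assumptions of [1], with positive constants $c,c_1,\gamma_2$, are:

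- **i)** $\|\nabla_{\mathbf w}\ell(\mathbf z_i^\top\mathbf w,y_i)\|\le c$;
- **ii)** $|\ell'|\le c_1$;
- **iii)** $\ell''$ is $\gamma_2$-Lipschitz;
- **iv)** the $\mathbf x_j$ are i.i.d. $\mathrm{Normal}(\mathbf 0,\boldsymbol\Sigma)$, every diagonal entry of $\boldsymbol\Sigma$ equals $\sigma^2$, and $\|\mathbf x_j\|\le1$ with high probability.

Appendix A of [1] makes iv) quantitative by taking $5\sigma\sqrt F\approx1$. The logistic loss $\ell(t,y)=\log(1+e^t)-yt$ is admissible, with $c=c_1=1$ and $\gamma_2=1/4$.

**Claim** ([1, Theorem 2]). *Under i)–iv), with high probability,*
$$R\le B:=\frac{\gamma_2}{m}\left[\frac{2c\sqrt F+c_1\sqrt{(F-k)m}}{\lambda\sqrt F}\right]^2.\tag{2}$$

### 4.1 Counterexamples

We remove one of two copies of a feature. The weight of the remaining copy must then move by an amount that does not shrink with the sample size, and one Newton step does not land on its new optimum. The proof is in Appendix A.

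**Theorem 1.** *Fix $\lambda>0$ and $K\ge1$. Take the logistic loss, $F=2$, $k=1$, and $\mathbf x_j=\sigma\xi_j(1,1)^\top$ with $\xi_j$ i.i.d. standard normal. Consider either of these datasets:*

- ***(S)** a star whose $m$ leaves are the training nodes, with labels fixed in advance and at least $3/4$ of them equal to $1$;*
- ***(T)** $m$ isolated training nodes, with $y_i=\mathbb I\{\xi_i>0\}$.*

*There is $C_\lambda>0$ such that, for $\sigma=1/\log m$ and with probability tending to one,*
$$\max_j\|\mathbf x_j\|\le1\qquad\text{and}\qquad R\ge\frac{C_\lambda\,m}{(\log m)^{22}}.$$
*Since $B\le2/\lambda^2$ here, the Claim is false. Moreover, for (T) with any fixed $\sigma\in(0,1)$, there is $C_{\lambda,\sigma}>0$ such that $R\ge C_{\lambda,\sigma}m$ with probability tending to one.*

The choice $\sigma=1/\log m$ serves only to satisfy iv) for all nodes simultaneously. The last assertion covers the node-by-node reading of iv), including $5\sigma\sqrt F=1$. In that case i) holds with $c=\max_j\|\mathbf x_j\|$, which is $O(\sqrt{\log m})$ with high probability, so $B$ is still bounded. Appendix A also shows that $\boldsymbol\Sigma$ can be made nonsingular.

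**Remark 1 (Where the original argument fails).** There are two separate problems in [1, Appendix A].

First, stationarity is used in the form $\sum_i\ell_i'(\mathbf z_i^\top\mathbf w^\star)\mathbf z_i=-\lambda\mathbf w^\star$. The correct right side is $-\lambda m\mathbf w^\star$.

Second, $\sum_i\ell_i'(t_i)\mathbf a_i$ is treated as a centered Gaussian vector, with variances added over pairs of nodes. However, the coefficients $\ell'_i(t_i)$ depend on $\mathbf X$, and different $\mathbf a_i$ contain the same $\mathbf x_j$. Dataset (T) exploits the former dependence, and (S) the latter.

### 4.2 The Corrected Guarantee

For the corrected theorem, all we need from iv) is the normalization
$$\|\mathbf z_i\|\le1\ \text{ for every training node } i,\qquad\frac1m\sum_iz_{if}^2\le\frac1F\ \text{ for every feature } f.\tag{3}$$
Define
$$\beta:=\sup\ell'',\qquad\mathbf g:=\nabla L(\mathbf 0;\mathcal D)=\sum_i\ell_i'(0)\mathbf z_i,\qquad\Gamma:=\frac{\beta^2\|\mathbf g\|^2}{8\lambda^2c_1^2m},$$
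and the failure probabilities
$$\delta_0:=\mathbb P\big(\max_j\|\mathbf x_j\|>1\big),\qquad\delta_1:=5F\exp\Big(-\frac{12}{25F\sigma^2}\Big).$$
Here $\delta_0$ is the failure probability already present in iv). When $5\sigma\sqrt F\le1$, we have $\delta_1<3.1\cdot10^{-5}F$. The next theorem is proved in Appendix B.

**Theorem 2.** *Assume ii) and iii). Whenever (3) holds, for every labeling and every choice of $k$ features,*
$$R\ \le\ \min\{m,\Gamma\}\,\frac{\gamma_2c_1^2}{\lambda^2}\,\frac{F-k}{F}\ \le\ \min\{m,\Gamma\}\,B.\tag{4}$$
*Under iv), condition (3) holds with probability at least $1-\delta_0-\delta_1$.*

Replacing $L$ by the averaged risk $L/m$ changes neither $\mathbf w^\star$ nor $\tilde{\mathbf w}$. So **the Claim is true, with its stated constants, for the averaged risk**. For the summed risk, Theorem 1 shows that $R\le mB$ cannot be improved to $R=O(m^{1-\varepsilon}B)$ for any $\varepsilon>0$.

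The printed inequality (2) follows as soon as $\Gamma\le1$. To state sufficient conditions, put
$$h:=\max_y|\ell'(0,y)|,\qquad m_0:=\frac{8\lambda^2c_1^2}{\beta^2h^2},\qquad\pi_j:=\sum_i[\mathbf P^K]_{ij},\qquad\kappa:=\frac1m\sum_j\pi_j^2,$$
with $m_0=\infty$ if $\beta h=0$. The number $\kappa$ measures how much the aggregation concentrates on a few nodes. The following is proved in Appendix C.

**Corollary 1.** *Under i)–iv), inequality (2) holds with probability at least $1-2\delta_0-\delta_1$ in each of these cases:*

- *(a) $m\le m_0$, with arbitrary graph and labels;*
- *(b) the labels are independent of $\mathbf X$ and $\kappa\le m_0$, with arbitrary $m$;*
- *(c) the labels are independent of $\mathbf X$, the loss is logistic, and $m\ge C_\lambda'\kappa^3$, where $C_\lambda'$ depends only on $\lambda$.*

*On an undirected graph, $\kappa\le\max_j\bar d_j/\min_j\bar d_j$. In particular, $\kappa\le1$ for regular graphs and for tabular data.*

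Neither hypothesis in (b) can be dropped. Dataset (T) has $\kappa=1$, while (S) has independent labels and $\kappa\ge m/16$.

For the logistic loss, $\beta=1/4$ and $h=1/2$, so $m_0=512\lambda^2$. At the value $\lambda=10$ used in [1], this is $51{,}200$, whereas the largest training set there has $18{,}000$ nodes. The counterexamples therefore do not conflict with those experiments.

**Remark 2 (Generalized PageRank models).** Theorem 4 of [1] asserts (2) for the generalized PageRank (GPR) representation $\mathbf Z=\frac1{K+1}[\mathbf X,\mathbf P\mathbf X,\dots,\mathbf P^K\mathbf X]$. That statement is also false, and (4) corrects it with the same probability; see Appendix D.

## 5 Conclusions and Limitations

When a feature is removed from all nodes, one Newton step can leave a residual of order $m^{1-o(1)}$, even for normalized Gaussian features. The bound of [1] is valid for the averaged risk. It is valid for the summed risk when the gradient at the origin is small enough. Both facts follow from one short argument, which needs no expansion over neighborhoods and no information about the distribution of the trained weights.

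**Limitations.** The conditions of Corollary 1 are sufficient, and we do not claim that they are necessary. Cases (b) and (c) concern labels that carry no information about the features. The counterexamples are asymptotic, and the exponent $22$ is not optimized. As in [1, Theorem 2], we analyze the minimizer of the unperturbed risk, so we assert no new certificate for the noisy objective. We have not checked (3) on the datasets of [1], and we do not address its fairness analysis.

## References

[1] O. D. Kose, G. Mateos and Y. Shen. Unlearning algorithmic biases over graphs. arXiv:2505.14945, 2025.

[2] C. Guo, T. Goldstein, A. Hannun and L. van der Maaten. Certified data removal from machine learning models. *ICML*, 2020.

[3] E. Chien, C. Pan and O. Milenkovic. Certified graph unlearning. arXiv:2206.09140, 2022.

[4] A. Warnecke, L. Pirch, C. Wressnegger and K. Rieck. Machine unlearning of features and labels. *NDSS*, 2023.

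[5] E. Landau. Einige Ungleichungen für zweimal differentiierbare Funktionen. *Proc. London Math. Soc.* 13:43–49, 1913.

[6] J. Hadamard. Sur le module maximum d'une fonction et de ses dérivées. *C. R. Séances Soc. Math. France*, 1914.

[7] H. Zou, A. Auddy, Y. Kwon, K. Rahnama Rad and A. Maleki. Certified data removal under high-dimensional settings. arXiv:2505.07640, 2025.

[8] I. Rubinstein and S. B. Hopkins. On the accuracy of Newton step and influence function data attributions. *ICML*, 2026. arXiv:2512.12572.

[9] F. Wu, A. Souza, T. Zhang, C. Fifty, T. Yu and K. Weinberger. Simplifying graph convolutional networks. *ICML*, 2019.

## Appendix A. Proof of Theorem 1

We first prove a deterministic lower bound. It works because the Taylor remainders of all samples have the same sign.

**Lemma 1.** *Take the logistic loss and $\mathbf z_i=(a_i,a_i)$ with $\frac1m\sum_ia_i^2\le1$, and remove the second feature. Put*
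$$\mu:=\frac1m\sum_i\big(y_i-\tfrac12\big)a_i,\qquad T:=\frac1m\sum_{i:\,|a_i|\le1}a_i^2.$$
*Then $R\ge C_\lambda\,m\,|\mu|^3T^4$, where $C_\lambda>0$ depends only on $\lambda$.*

**Proof of Lemma 1.** Negating all $a_i$ preserves $R$, and the case $\mu=0$ is trivial. So assume $\mu>0$. By Cauchy–Schwarz, $\mu\le1$.

Let $\psi(t)=1/(1+e^{-t})$, so that $\ell_i'=\psi-y_i$. The functions $\psi'(t)$ and $-\psi''(t)/t=\psi'(t)\tanh(t/2)/t$ are positive and continuous, the latter with value $1/8$ at zero. Let $\theta=\theta(\lambda)>0$ be a lower bound for both on $[-2/\lambda,2/\lambda]$.

*The trained weights.* By symmetry and uniqueness, $\mathbf w^\star=(u,u)$. Stationarity reads
$$\lambda u+\frac1m\sum_i\big[\psi(2a_iu)-\psi(0)\big]a_i=\mu.$$
Since $0<\psi'\le1/4$, the second term is $u$ times a number in $[0,1]$. Thus $\mu/(\lambda+1)\le u\le1/\lambda$.

*The step.* Let $G(t):=\lambda t+\frac1m\sum_i[\psi(a_it)-y_i]a_i$. By (1), $d=-G(u)/G'(u)$ and $R=m|G(u+d)|$. We have $\lambda\le G'\le\lambda+1$, and (1) also gives
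$$-G(u)=\frac1m\sum_i\big[\psi(2a_iu)-\psi(a_iu)\big]a_i.$$
Each summand lies in $[0,|a_i|]$, and is at least $\theta ua_i^2$ when $|a_i|\le1$. Therefore
$$\frac{\theta uT}{\lambda+1}\le d\le\frac1\lambda.$$

*The remainder.* Let $t\in[u,u+d]\subset(0,2/\lambda]$. Every summand of $-G''(t)=\frac1m\sum_i-\psi''(a_it)a_i^3$ is nonnegative. Keeping those with $|a_i|\le1$ and applying Cauchy–Schwarz,
$$-G''(t)\ge\frac{\theta t}{m}\sum_{i:\,|a_i|\le1}a_i^4\ge\theta uT^2.$$
Since $G(u)+G'(u)d=0$, Taylor's theorem yields
$$R\ge\frac m2\,\theta uT^2d^2\ge\frac{\theta^3}{2(\lambda+1)^5}\,m\mu^3T^4.\qquad\square$$

**Proof of Theorem 1.** Here $B=\frac1{4\lambda^2}\big(\frac2{\sqrt m}+\frac1{\sqrt2}\big)^2\le2/\lambda^2$. Let $\sigma=1/\log m$. A union bound gives
$$\mathbb P\big(\max_j\|\mathbf x_j\|>1\big)\le2(m+1)e^{-(\log m)^2/4}\to0.$$
Outside this event, $\|\mathbf z_i\|\le1$ for all $i$, because $\mathbf P^K$ is row-stochastic. So i) holds with $c=1$, and $T=\frac1m\sum_ia_i^2\ge\mu^2$. Lemma 1 then gives $R\ge C_\lambda m|\mu|^{11}$. It remains to show that $|\mu|\ge\sigma^2$ with probability tending to one.

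*Dataset (S).* Let $p_l$ be the entry of $\mathbf P^l$ from a leaf to the hub. Then
$$p_1=\frac12,\qquad p_{l+1}=\frac{1-p_l}2+\frac{p_l}{m+1},$$
so $p_l\in[1/4,1/2]$ by induction. The labels are fixed, so $\mu$ is a fixed linear combination of the $\xi_j$. The coefficient of the hub variable is $\sigma p_K\cdot\frac1m\sum_i(y_i-\frac12)\ge\sigma/16$. Hence $\mu$ is Gaussian with standard deviation at least $\sigma/16$, and
$$\mathbb P(|\mu|<\sigma^2)\le\frac{32\sigma}{\sqrt{2\pi}}\to0.$$

*Dataset (T).* Here $\mathbf P=\mathbf I$, and $\mu/\sigma=\frac1{2m}\sum_i|\xi_i|\to1/\sqrt{2\pi}$ in probability. Since $\sigma\to0$, this suffices.

Finally, take (T) with $\sigma\in(0,1)$ fixed. By the law of large numbers, $\frac1m\sum_ia_i^2\to\sigma^2<1$, while $\mu$ and $T$ tend to positive constants. Lemma 1 gives $R\ge C_{\lambda,\sigma}m$ with probability tending to one. $\square$

**Nonsingular covariance.** Replace the second feature by $\sigma(\sqrt{1-\varepsilon^2}\,\xi_j+\varepsilon\xi_j')$, with new independent standard normals $\xi_j'$, and keep the labels. The diagonal of $\boldsymbol\Sigma$ is unchanged. For fixed $m$ and labels, strong convexity makes $\mathbf w^\star$, and hence $R$, continuous in $\mathbf X$. So $R$ and $\max_j\|\mathbf x_j\|$ converge almost surely to their previous values as $\varepsilon\to0$. Choosing $\varepsilon=\varepsilon_m>0$ small enough preserves Theorem 1, with the lower-bound constants halved.

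## Appendix B. Proof of Theorem 2

We use the Landau–Hadamard inequality $\beta^2\le2c_1\gamma_2$. To see it, suppose that $\ell_i''$ takes the value $s$. Being nonnegative and $\gamma_2$-Lipschitz, it lies above a triangle of area $s^2/\gamma_2$, while $\int_{\mathbb R}\ell_i''\le2c_1$ by ii).

Assume (3), and put $S:=\frac1m\sum_i\|\mathbf a_i\|^2\le(F-k)/F$.

*The trained weights.* The risk is $\lambda m$-strongly convex, so
$$\|\mathbf w^\star\|\le\frac{\|\mathbf g\|}{\lambda m}\le\frac{c_1}\lambda.\tag{5}$$

*The step.* The matrix in (1) is at least $\lambda m\mathbf I$, and $\|\mathbf a_i\|\|\mathbf b_i\|\le\frac12\|\mathbf z_i\|^2\le\frac12$. The middle expression in (1) therefore gives
$$\|\mathbf d\|\le\frac\beta{\lambda m}\sum_i\|\mathbf a_i\|\|\mathbf b_i\|\|\mathbf v\|\le\frac\beta{2\lambda}\|\mathbf w^\star\|.\tag{6}$$

*The remainder.* The removed block of $\nabla L(\tilde{\mathbf w};\tilde{\mathcal D})$ is zero. By (1), the retained block is
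$$\lambda m(\mathbf u+\mathbf d)+\sum_i\ell_i'(t_i+\mathbf a_i^\top\mathbf d)\mathbf a_i=\sum_i\mathbf a_i\int_0^{\mathbf a_i^\top\mathbf d}\big[\ell_i''(t_i+s)-\ell_i''(t_i)\big]\,ds.$$
The integrand has absolute value at most $\min\{\beta,\gamma_2|s|\}$. Since $\|\mathbf a_i\|\le1$,
$$R\le mS\min\Big\{\beta\|\mathbf d\|,\ \frac{\gamma_2}2\|\mathbf d\|^2\Big\}.\tag{7}$$

By (5) and (6),
$$m\beta\|\mathbf d\|\le\frac{m\beta^2c_1}{2\lambda^2}\le m\,\frac{\gamma_2c_1^2}{\lambda^2},\qquad\frac{m\gamma_2}2\|\mathbf d\|^2\le\frac{\gamma_2\beta^2\|\mathbf g\|^2}{8\lambda^4m}=\Gamma\,\frac{\gamma_2c_1^2}{\lambda^2}.$$
Substituting into (7) proves the first inequality in (4). The second follows by dropping the term $2c\sqrt F$ from $B$.

*The probability of (3).* Each $\mathbf z_i$ is a fixed convex combination of the $\mathbf x_j$. So the first part of (3) fails with probability at most $\delta_0$, and each $z_{if}$ is a centered Gaussian of variance at most $\sigma^2$. For $Y_f:=\frac1{m\sigma^2}\sum_iz_{if}^2$, Jensen's inequality gives
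$$\mathbb E\,e^{12Y_f/25}\le\frac1m\sum_i\mathbb E\,e^{12z_{if}^2/(25\sigma^2)}\le\Big(1-\frac{24}{25}\Big)^{-1/2}=5.$$
By Markov's inequality and a union bound, the probability that some $Y_f$ exceeds $1/(F\sigma^2)$ is at most $\delta_1$. $\square$

## Appendix C. Proof of Corollary 1

If $\beta h=0$, then $\Gamma=0$. Otherwise $\Gamma=\|\mathbf g\|^2/(h^2mm_0)$.

**(a)** On (3), $\|\mathbf g\|\le hm$. Thus $\Gamma\le m/m_0\le1$, and Theorem 2 applies.

**(b)** Write $\mathbf g=\sum_jq_j\mathbf x_j$, where $q_j=\sum_i\ell_i'(0)[\mathbf P^K]_{ij}$ satisfies $|q_j|\le h\pi_j$. These coefficients depend only on the graph and the labels. Conditionally on the labels, $\mathbf g$ therefore has the law of $\|\mathbf q\|\mathbf x_1$. So, except with probability $\delta_0$,
$$\|\mathbf g\|^2\le\|\mathbf q\|^2\le h^2\kappa m.\tag{8}$$
On (3) and (8), $\Gamma\le\kappa/m_0\le1$, and Theorem 2 applies.

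**(c)** Work on (3) and (8). By (5) and (6), both $\|\mathbf w^\star\|$ and $\|\mathbf d\|$ are $O_\lambda(\sqrt{\kappa/m})$. The logistic loss has $|\ell'''(t)|=\psi'(t)|\tanh(t/2)|\le|t|/8$. In the derivation of (7), every argument of $\ell_i''$ has absolute value at most $\|\mathbf w^\star\|+\|\mathbf d\|$. We may thus replace $\gamma_2$ there by $(\|\mathbf w^\star\|+\|\mathbf d\|)/8$, which gives
$$R\le S\cdot O_\lambda\big(\kappa^{3/2}m^{-1/2}\big).$$
For $m\ge C_\lambda'\kappa^3$ with $C_\lambda'$ large enough, this is at most $S/(4\lambda^2)\le B$.

**The bound on $\kappa$.** Since $\sum_j\pi_j=m$, we have $\kappa\le\max_j\pi_j$. If $\mathbf A$ is symmetric, the vector $\bar{\mathbf d}=(\bar d_j)$ satisfies $\bar{\mathbf d}^\top\mathbf P^K=\bar{\mathbf d}^\top$. Hence $\pi_j\min_l\bar d_l\le\bar d_j$. $\square$

## Appendix D. Extension to GPR Models

**Upper bound.** The deterministic argument in Appendix B uses only $\|\mathbf z_i\|\le1$ and $S\le(F-k)/F$. For GPR, $\|\mathbf z_i\|\le(K+1)^{-1/2}\max_j\|\mathbf x_j\|$. The $K+1$ columns arising from a retained feature $f$ contribute
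$$\frac1{m(K+1)^2}\sum_{l=0}^K\sum_i[\mathbf P^l\mathbf X]_{if}^2$$
to $S$. This is at most an average of squared centered Gaussians, each of variance at most $\sigma^2$. The same Jensen estimate bounds all $F$ such quantities by $1/F$, except with probability $\delta_1$. So (4) holds with probability at least $1-\delta_0-\delta_1$.

**Counterexample.** On dataset (T), $\mathbf z_i=\mathbf U\mathbf x_i/\sqrt{K+1}$, where $\mathbf U\mathbf x=(\mathbf x,\dots,\mathbf x)/\sqrt{K+1}$ is an isometry that respects the split into retained and removed features. The minimizer, the Newton step and the final gradient all lie in the range of $\mathbf U$. Thus $R$ equals the SGC residual for (T) with $\sigma$ replaced by $\sigma/\sqrt{K+1}$. The argument for (T) in Appendix A applies, now with $\mu/\sigma\to1/\sqrt{2\pi(K+1)}$, and gives $R\ge C_\lambda m/(\log m)^{22}$ with probability tending to one. $\square$
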